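# Mimicking Counterfactual Outcomes in Continuous Time: A Short Proof

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A longitudinal study records one outcome per subject, under the treatment that subject happened to receive. A structural nested model lets the investigator remove from this outcome the effect of each dose in turn, and use what remains in place of the outcome without treatment. In continuous time the removal is done by solving a differential equation. Inference then rests on the claim that, given the observed past, the solution has the same distribution as the counterfactual it replaces (Lok, 2008).

This claim is Theorem 10.2 of Robins (1997), announced there as the "main result" under the misprinted number 8.2. Robins proved it under local rank preservation, which makes the counterfactuals deterministic functions of the data, and left the general case open.

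The only proof I know without rank preservation is due to Lok (2001, 2017). She replaces the observed history by a sequence of discretized histories, derives a new differential equation for each, and shows that their solutions converge. This occupies Sections 7.5–7.13 of Lok (2017), in the numbering of the arXiv version. She allows more general covariate paths than Robins, but requires smooth conditional densities on a common bounded support, with several uniform bounds. These conditions exclude, for example, normal outcomes.

The purpose of this paper is to give a short proof under Robins's own assumptions. We solve the equation *forward from a fixed value*, instead of backward from the outcome. The forward solution at time $t$ is known from the history through $t$. It can therefore be substituted into conditional distribution functions, and no discretization is needed.

Section 2 illustrates the idea. Section 3 states the theorem, which is proved in Appendix 1. In Section 4 we show that under Lok's conditions the proof takes a few lines. The tools are classical: characteristic curves, the strict comparison curves used for differential inequalities (Walter, 1970), and conditioning on a point process one jump at a time (Arjas, 1989).

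Robins also applies the word "main" to his Theorems 3.1 and 3.2, the discrete-time G-computation formula. Appendix 2 proves these without recursion. Their usual proof is already short, however, and the simplification claimed here concerns Theorem 10.2.

## 2. A Study without Covariates

Suppose all subjects receive the same treatment and no covariates are recorded. Let $Y_t$ be the outcome had treatment been stopped at $t$, and let $z(t)$ be a fixed quantile of $Y_t$, say the median. The model specifies the speed $D(y,t)$ at which a quantile located at $y$ moves at time $t$. Hence $z'(t)=D(z(t),t)$, and $pr[Y_t\le z(t)]$ is constant along this solution. An explicit solution of this kind is also the starting point of Lok (2017, Section 7.5).

When covariates arrive over time, a solution is no longer a conditional quantile curve, because each new observation changes the prognosis. We shall show that $pr[Y_t\le z(t)]$ is constant nonetheless.

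## 3. Continuous-Time Structural Nested Distribution Models

### 3.1. The Observed Data

Let $X(t)=(L(t),A(t))$, $0\le t\le\tau$, be the covariate and treatment process, and let $\overline X(t)$ be its history through $t$. The paths are right-continuous step functions with finitely many jumps, at times $T_1<T_2<\cdots$. Put $T_0=0$, and put $T_m=\tau$ if there are fewer than $m$ jumps. A real outcome $Y$ is measured at $\tau$.

Write $pr_t$ and $E_t$ for probability and expectation given $\overline X(t)$. We use the usual versions for a point process, which are right-continuous in $t$. That is, when $T_m\le t<T_{m+1}$, we obtain $pr_t$ by averaging $pr_\tau$ over the law of the path given $\overline X(T_m)$ and the event $T_{m+1}>t$.

This has the following consequence. Let $S=\max(s,T_m)$ for a fixed $s$, and let $T$ be the first jump after $S$, or $\tau$ if there is none. Fix the history through $S$, and a time $t\ge S$ with $pr_S[T>t]>0$. On the event $T>t$ there is only one possible history through $t$, and at that history

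$$E_t[\,\cdot\,]=E_S[\,\cdot\mid T>t].\tag{3.1}$$

### 3.2. Counterfactual Data and Assumptions

Let $Y_t$ be the outcome had the subject been treated as observed before $t$ and left untreated from $t$ on. This is Robins's $Y_{(\overline A(t^-),0)}$.

Let $Q(y,t,h)$ be his conditional quantile-quantile map. It is a measurable function of $y$ and $\overline X(t)$, nondecreasing in $y$, such that $Q(Y_t,t,h)$ and $Y_{t+h}$ have the same law under $pr_t$, and

$$pr_t[Y_{t+h}\le Q(y,t,h)]=pr_t[Y_t\le y].\tag{3.2}$$

We assume the following for almost every path of $X$.

**(C1) Consistency.** $Y_\tau$ and $Y$ have the same law under $pr_\tau$.

**(C2) Continuity.** For each $y$ and $t$, $pr_t[Y_u>y]$ is continuous in $u\in[0,\tau]$.

**(C3) Smoothness.** The limit

$$D(y,t)=\lim_{h\downarrow0}\{Q(y,t,h)-y\}/h$$

exists for all $y$ and all $t<\tau$. It is bounded, right-continuous in $t$, and Lipschitz in $y$ uniformly in $t$. The constants may depend on the path.

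Condition (C1) follows from Robins's consistency assumption and his Assumption 1. Condition (C2) is his Assumption 2, and (C3) follows from his Assumption 4.

### 3.3. The Mimicking Theorem

By (C3) and Picard iteration, the equation $z'=D(z,t)$, read in integral form, has exactly one solution on $[0,\tau]$ through each point. Let $H(t)$ be the solution with $H(\tau)=Y$.

**Theorem 1** (Theorem 10.2 of Robins, 1997): *Under (C1)–(C3), for each $s\in[0,\tau]$, $H(s)$ and $Y_s$ have the same conditional distribution given $\overline X(s)$. In particular, $H(0)$ is distributed as the untreated outcome $Y_0$.*

The proof is in Appendix 1. It uses the following forward solutions. For fixed $s$, $y$ and $\epsilon\ge0$, let $z_\epsilon$ solve

$$z_\epsilon(t)=y+\int_s^t\{D(z_\epsilon(u),u)+\epsilon\}\,du,\qquad s\le t\le\tau.\tag{3.3}$$

Picard iteration shows that $z_\epsilon(t)$ is a measurable function of $\overline X(t)$. The integrand is right-continuous, so it is the right derivative of $z_\epsilon$ at every $t<\tau$. Gronwall's inequality gives $z_\epsilon(\tau)\to z_0(\tau)$ as $\epsilon\downarrow0$. Finally, by uniqueness, $H$ and $z_0$ either coincide or never meet, so

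$$Y\le z_0(\tau)\iff H(s)\le y.\tag{3.4}$$

**Remark 3.1:** Theorem 1 does not assume rank preservation, densities, bounded support or jump intensities. Nor need the limit in (C3) be uniform in any variable.

**Remark 3.2:** Robins does not specify versions of conditional distributions, but a convention such as that of Section 3.1 is necessary. Take $\tau=2$, $A\equiv1$, and $L\equiv U$ uniform on $[0,1]$. Let $Y_t=N+c(t-U)$, where $N$ is an independent standard normal variable and $c$ is the Cantor distribution function. Then $D(y,t)=0$ unless $t-U$ lies in the Cantor set, a null event for each $t$. By altering $pr_t$ on that event we could arrange $D\equiv0$. We would then have $H(0)=N+1$ but $Y_0=N$.

## 4. General Covariate Processes under Uniform Bounds

With two uniform bounds, the argument is immediate and needs no step-function structure.

**Theorem 2:** *Let $X$ be any process, with any versions of the conditional distributions. Assume (3.2), (C1) and (C3). Suppose that, for a nonrandom constant $C$ and all arguments,*

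$$|Q(y,t,h)-y|\le Ch,\qquad \big|pr_t[Y_t\le y]-pr_t[Y_t\le y']\big|\le C|y-y'|.\tag{4.1}$$

*Then the conclusion of Theorem 1 holds.*

**Proof:** Fix $s$, $y$ and an event $B$ determined by $\overline X(s)$. Put $z=z_0$ and

$$M(t)=pr[B,\ Y_t\le z(t)],\qquad s\le t\le\tau.$$

Let $q=Q(z(t),t,h)$. Conditioning on $\overline X(t)$ and using (3.2) gives $M(t)=pr[B,\ Y_{t+h}\le q]$. Conditioning next on $\overline X(t+h)$ and using (4.1) gives

$$|M(t+h)-M(t)|\le C\,E|z(t+h)-q|.$$

Both $z(t+h)$ and $q$ equal $z(t)+hD(z(t),t)+o(h)$. Both lie within $Ch$ of $z(t)$, since (4.1) implies $|D|\le C$. Thus $M$ is Lipschitz and, by dominated convergence, has right derivative zero. Hence $M(s)=M(\tau)$. By (C1) and (3.4), this says that $pr[B,\ Y_s\le y]=pr[B,\ H(s)\le y]$. ∎

**Remark 4.1:** Theorem 2 contains the mimicking theorem for non-survival outcomes of Lok (2017, Theorem 7.5). Write $F_h(y)=pr_t[Y_{t+h}\le y]$. Besides (C1), she assumes:

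* the $F_h$ have positive densities on a common support $[y_1,y_2]$, and are $C^1$ in $(h,y)$ there;
* $0<\kappa\le\partial_yF_0\le C_1$ and $|\partial_hF_h|\le C_2$, with nonrandom constants;
* at $h=0$, both partial derivatives are uniformly Lipschitz in $y$, and continuous in $(y,t)$ from each of the finitely many jumps until the next.

Take $Q=F_h^{-1}\circ F_0$ on $[y_1,y_2]$ and $Q=y$ elsewhere. Then

$$\kappa|Q-y|\le|F_0(Q)-F_0(y)|=|F_0(Q)-F_h(Q)|\le C_2h,$$

so (4.1) holds. Expanding $F_h(Q)=F_0(y)$ to first order gives $D=-\partial_hF/\partial_yF$ at $h=0$, on $[y_1,y_2]$. Since $D$ vanishes at the endpoints and outside the interval, (C3) follows. I make no claim about her separate theorem for survival outcomes.

**Remark 4.2:** Robins's assumptions do not supply (4.1). Appendix 1 replaces it by two observations. Until the next jump, the forward solution is nonrandom. Also, for $\epsilon>0$ it rises strictly faster than the quantile it is following, so monotonicity can take the place of an error estimate.

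## Appendix 1: Proof of Theorem 1

Let $G(u,x)=pr_\tau[Y_u\le x]$. By (C2), the law of $Y_u$ under $pr_\tau$ is weakly continuous in $u$. This is our only use of (C2). It makes $G$ jointly measurable in $(u,x)$ and the path. By the portmanteau theorem, applied to $Y_u-x$ and the closed set $(-\infty,0]$, it also makes $G$ upper semicontinuous in $(u,x)$.

Fix $s$, $y$ and $\epsilon>0$. Write $z=z_\epsilon$ and

$$W(t)=G(t,z(t)),\qquad S_m=\max(s,T_m).$$

**Step 1: From one jump to the next.** We show that, almost surely,

$$E_{S_m}W(S_m)\le E_{S_m}W(S_{m+1}).\tag{A1.1}$$

Fix a history through $S=S_m$, outside a null set, and put $T=S_{m+1}$. This history determines whether $T=S$, in which case there is nothing to prove. So let $T>S$. For $\delta>0$ define

$$W^\delta=\sup\{G(u,x):\ u\in[0,\tau],\ |u-T|<\delta,\ |x-z(T)|<\delta\}.$$

By weak continuity and monotonicity in $x$, the supremum may be taken over rational points, so it is measurable. By upper semicontinuity, $W^\delta\downarrow W(T)$ as $\delta\downarrow0$. Set

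$$p(t)=E_S\big[W(t)\,I(t<T)+W^\delta I(t\ge T)\big],\qquad S\le t\le\tau.$$

The function $p$ has two properties.

*(a) It is upper semicontinuous.* The integrand lies in $[0,1]$. It is upper semicontinuous in $t$, because $W$ is and $W^\delta\ge W(T)$. Now apply Fatou's lemma.

*(b) For each $t<\tau$, $p(t+h)\ge p(t)$ for all sufficiently small $h>0$.*

On the event $T\le t$, the integrand is the same at $t$ and $t+h$. We may therefore assume $pr_S[T>t]>0$. Choose $t'>t$ with $pr_S[T>t']>0$, and let $z^\circ$ be the curve $z$ of one path with $T>t'$. All continuations of the fixed history agree until they jump, so every such path has $z=z^\circ$ on $[S,\min(T,t')]$.

On the event $T>t$, the number $q_h=Q(z^\circ(t),t,h)$ is nonrandom. By (C3) and (3.3),

$$z^\circ(t+h)-q_h=\epsilon h+o(h).$$

Hence, for all sufficiently small $h<\min(\delta,t'-t)$,

$$q_h\le z^\circ(t+h)\qquad\text{and}\qquad|q_h-z^\circ(u)|<\delta\ \text{ for }t\le u\le t+h.$$

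If $T>t+h$, the first inequality gives $W(t+h)\ge G(t+h,q_h)$. If $t<T\le t+h$, the second, with $u=T$, gives $W^\delta\ge G(t+h,q_h)$. Therefore, by (3.1),

$$
\begin{aligned}
p(t+h)-p(t)&\ge E_S\big[\{G(t+h,q_h)-G(t,z^\circ(t))\}\,I(T>t)\big]\\
&=pr_S[T>t]\,\big\{pr_t[Y_{t+h}\le q_h]-pr_t[Y_t\le z^\circ(t)]\big\},
\end{aligned}
$$

where $pr_t$ is evaluated at the history with no jump in $(S,t]$. The last expression is nonnegative, because $Y_t\le z^\circ(t)$ implies $Q(Y_t,t,h)\le q_h$, and $Q(Y_t,t,h)$ has the law of $Y_{t+h}$ under $pr_t$. This proves (b).

By (a), the set $\{t:p(t)\ge p(S)\}$ is closed, so it has a largest element. By (b), that element is $\tau$. Thus

$$E_SW(S)=p(S)\le p(\tau)=E_SW^\delta.$$

Letting $\delta\downarrow0$ gives (A1.1).

**Step 2: From $s$ to $\tau$.** By (A1.1), $E_sW(S_m)$ is nondecreasing in $m$. We have $S_0=s$, and each path has $S_m=\tau$ for all large $m$. Bounded convergence and (C1) give

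$$pr_s[Y_s\le y]=E_sW(s)\le E_sW(\tau)=pr_s[Y\le z_\epsilon(\tau)].$$

Let $\epsilon\downarrow0$ along a sequence. Fatou's lemma and (3.4) yield

$$pr_s[Y_s\le y]\le pr_s[H(s)\le y].\tag{A1.2}$$

Now change the sign of every outcome. This replaces $Q(y,t,h)$, $D(y,t)$ and $H$ by $-Q(-y,t,h)$, $-D(-y,t)$ and $-H$. It preserves everything we have used: (C1), (C3), weak continuity, and the fact that $Q$ is nondecreasing and carries the conditional law of $Y_t$ to that of $Y_{t+h}$. Hence also

$$pr_s[Y_s\ge y]\le pr_s[H(s)\ge y].\tag{A1.3}$$

Almost surely, (A1.2) and (A1.3) hold for all rational $y$. Each of the two conditional laws is then stochastically at least as large as the other, so they are equal. ∎

## Appendix 2: The G-computation Formula

The data are now $L_0,A_0,\ldots,L_K,A_K,L_{K+1}$, with density $f$ relative to a product measure $\mu$. Fix a regime $g$ with counterfactual covariate history $\overline L_g$. Let $Y$ and $Y_g$ be the same function of $\overline L_{K+1}$ and $\overline L_g$ respectively. Throughout, $\overline a_j$ stands for $g(\overline\ell_j)$. Assume:

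(i) $\overline L_g=\overline L_{K+1}$ whenever $\overline A_K=g(\overline L_K)$;

(ii) $f(a_j\mid\overline\ell_j,\overline a_{j-1})>0$ whenever $f(\overline\ell_j,\overline a_{j-1})>0$;

(iii) $Y_g$ is independent of $A_j$ given each such history $(\overline\ell_j,\overline a_{j-1})$.

Conditional laws are computed from $f$ and one fixed conditional law of the remaining variables given $(\overline L_K,\overline A_K)$. As in Robins's proof, the assumptions are read pointwise. Gill and Robins (2001) treat the choice of versions for continuous treatments.

**Theorem 3:** *Let $-1\le k\le K$, where $k=-1$ means no conditioning. For each history $(\overline\ell_k,\overline a_{k-1})$ of positive density and each measurable set $\Gamma$,*

$$pr[Y_g\in\Gamma\mid\overline\ell_k,\overline a_{k-1}]=\int pr[Y\in\Gamma\mid\overline\ell_K,\overline a_K]\prod_{j=k+1}^Kf(\ell_j\mid\overline\ell_{j-1},\overline a_{j-1})\,d\mu(\ell_j).$$

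**Proof:** Let $B=\{Y_g\in\Gamma\}$. Apply Bayes's rule to $B$ and the rest of the history, factoring both likelihoods in temporal order. The treatment factors are positive by (ii) and unchanged by conditioning on $B$ by (iii), so they cancel. For almost all $\ell_{k+1},\ldots,\ell_K$ this leaves

$$pr[B\mid\overline\ell_k,\overline a_{k-1}]\prod_{j=k+1}^Kf(\ell_j\mid\overline\ell_{j-1},\overline a_{j-1},B)=pr[B\mid\overline\ell_K,\overline a_K]\prod_{j=k+1}^Kf(\ell_j\mid\overline\ell_{j-1},\overline a_{j-1}),$$

where a side is read as zero if one of its factors vanishes. Integrate over $\ell_K,\ldots,\ell_{k+1}$. The densities on the left integrate to one. On the right, (i) replaces $B$ by $\{Y\in\Gamma\}$. ∎

**Remark:** Theorem 3 gives the identities in Robins's Theorem 3.2. His Theorem 3.1 assumes (iii) for all of $\overline L_g$, so we may take $Y=\overline L_{K+1}$. The counterfactual covariates after $k$ then have density $\prod_{j=k+1}^{K+1}f(\ell_j\mid\overline\ell_{j-1},\overline a_{j-1})$ given the observed history. By the case $k=-1$, they have the same density given the counterfactual history $\overline\ell_k$. His (3.4)–(3.9) follow by taking marginals. The cancellation is the familiar one behind ignorability (Rubin, 1976) and inverse probability weighting.

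**Remark:** Theorem 3.2 also says that (iii) for $Y_g$ alone identifies neither the law of the counterfactual covariates nor that of $Y_g$ given them. To see this, let $K=1$, let $L_0$ be constant, and let $A_0,L_1,A_1$ and $Y=L_2$ be independent fair coins. Take $g=(1,1)$ and $Y_g=Y$. Both $L_{1g}=L_1$ and $L_{1g}=L_1\max(A_0,Y)$ satisfy the assumptions. They give $pr[L_{1g}=1]=1/2$ and $3/8$, and $pr[Y_g=1\mid L_{1g}=1]=1/2$ and $2/3$, respectively.
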